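\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Wb}{\overline{W}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{A Short Proof of the Phase Transition for the Top Singular Value\\
in Sum-Products of Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Hanin estimated the logarithm of the top singular value of a
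normalized sum of $m$ independent products of $N$ Gaussian $n\times n$ matrices
by the free energy of a random energy model. We give a short, self-contained
proof of their two main theorems, with explicit constants. One fractional moment
bounds the free energy from above, and a count of the summands in one window
bounds it from below. Both bounds hold at every temperature and use no Gaussian
approximation. The argument removes their assumption $\log m=o(N^{1/3})$ and
relaxes their assumption $N=o(n^3)$ to $N\le n^3\sqrt{\log m}$.
\end{abstract}

\section{Introduction}

Let $X_{ij}$, for $i\le m$ and $j\le N$, be independent $n\times n$ matrices
with i.i.d.\ $\cN(0,1/n)$ entries, where $n\ge3$ and $N,m\ge2$. We are interested
in the largest singular value $s_1(X)$ of
\[
  X:=\frac1{\sqrt m}\sum_{i\le m}X_{iN}\cdots X_{i1},
\]
and in the length $\|X\theta\|$ for a fixed unit vector $\theta\in\R^n$. Set
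\[
  L:=\log m,\qquad
  \beta:=\sqrt{\frac{2(N-1)}{nL}},\qquad
  Z:=-\frac{(\beta-\sqrt2)_+^2}{4}\,L,
\]
where $x_+=\max\{x,0\}$. Up to normalization, $Z$ is the limiting free energy of
the random energy model (REM) with $m$ states at inverse temperature $\beta$.

\citet{HH} discovered that $Z$ governs $X$ as $N,n,m\to\infty$. Their Theorem~1
gives universal constants $c,C>0$ such that, for every $\epsilon\in(0,1)$:
\begin{itemize}
\item[(a)] if $\beta=o(1)$, then
$|\log\|X\theta\|-Z|\le C\big(\frac{\epsilon}{1-\epsilon}+\frac{\beta^2L}{n}\big)$
outside an event of probability at most $\epsilon^{-2}e^{-cL}+2e^{-cn\epsilon^2}$;
\item[(b)] if $\beta=\Omega(1)$, $L=o(N^{1/3})$ and $N=o(n^3)$, then
$|\log\|X\theta\|-Z|\le C\big(\frac{\beta\epsilon}{1-\epsilon}+\beta L^{3/4}\big)$
outside an event of probability at most
$(1+\epsilon^{-2})e^{-cL^{3/4}}+2e^{-cn\epsilon^2}$.
\end{itemize}
(We have multiplied their inequality in (b) by $\beta^2L$.) Their Theorem~2
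transfers both estimates to $\log s_1(X)$. For any $\alpha>0$, the error grows
by $\frac{1+2\alpha}{2}\log n$, and the exceptional probability grows by
$C'n^{-\alpha}$ in (a) and by $C'n^{-\alpha/2}$ in (b), with $C'$ universal.
The purpose of this article is to prove these results by a much shorter route,
in the following form.

\begin{theorem}[A fixed direction]\label{thm:fixed}
Let $\theta\in\R^n$ be a unit vector.
\begin{enumerate}
\item If $\beta^2\le\frac12$ and $\epsilon\in(0,1)$, then with probability at
least $1-\epsilon^{-2}e^{-L/2}-2e^{-n\epsilon^2/8}$,
\[
  \big|\log\|X\theta\|-Z\big|\le\frac{\epsilon}{1-\epsilon}.
\]
\item For any $\beta$ and any $0\le u\le L-2$, with probability at least
$1-2e^{-u}-2e^{-n/32}$,
\[
  \big|\log\|X\theta\|-Z\big|\le5\beta\sqrt L+(1+\beta)u+\frac{2N}{n^2}+1.
\]
\item If $L\ge25$, $\beta\ge L^{-3/4}$ and $N\le n^3\sqrt L$, then with
probability at least $1-2e^{-L^{3/4}}-2e^{-n/32}$,
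\[
  \big|\log\|X\theta\|-Z\big|\le11\,\beta L^{3/4}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[The top singular value]\label{thm:top}
Let $\alpha>0$. Each part of Theorem~\ref{thm:fixed} holds, under the same
hypotheses, with $s_1(X)$ in place of $\|X\theta\|$, once
$\frac{1+2\alpha}{2}\log n$ is added to the error and $n^{-\alpha}$ is
subtracted from the probability.
\end{theorem}

\begin{remark}[Comparison with the original statements]
Along any sequence with $N,n,m\to\infty$, the hypothesis of (a) eventually
implies that of (i), and the hypotheses of (b) eventually imply those of (iii).
Since $2\le1+\epsilon^{-2}$ and $e^{-n/32}\le e^{-n\epsilon^2/32}$, we recover
Theorems~1 and~2 of \citet{HH} in full, with $c=1/32$, $C=11$ and $C'=1$. Their
Remark~1 conjectures that the two growth conditions in (b) can be improved.
Part (iii) drops the first and weakens the second.
\end{remark}

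Two consequences illustrate the bounds as $m,n\to\infty$.

\medskip\noindent\textbf{High temperature, $\beta^2\le1/2$.}
Here $Z=0$, and part (i) gives $\|X\theta\|\to1$ in probability, with no further
relation between $N$ and $n$.

\medskip\noindent\textbf{Low temperature, $\beta\ge\sqrt2+\delta$ for a fixed $\delta>0$.}
Here $|Z|$ has order $\beta^2L$, while $N/n^2\le\beta^2L/n$. Part (ii) with
$u=\sqrt L$ gives $\log\|X\theta\|/Z\to1$ in probability. The same holds for
$\log s_1(X)/Z$ if also $\log n=o(N/n)$.

\paragraph{Related works.}
The closest work is \citet{HH}, to whom the phase transition for $X$ and its
link with the REM are due. We keep their reduction to a scalar sum by
conditioning on the last factor of each product, and their use of Chebyshev's
inequality at small $\beta$. That reduction builds on two facts used by
\citet{HP} for $m=1$: a Gaussian product stretches a fixed vector by a product
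of chi variables, and rotational invariance compares this stretch with the top
singular value. We reprove what we need of these facts. Earlier work on the
scalar problem is discussed in Section~\ref{sec:lit}.

\paragraph{Proof techniques.}
Most of the work in \citet{HH} goes into (b). They compare the energies with
Gaussians through Cram\'er's moderate deviation theorem, divide the energy range
into about $L^{1/4}$ windows, control the population of every window, and apply
Laplace's method separately in the two phases. We replace all of this by
Proposition~\ref{prop:rem}, which needs only bounds on the second derivative of
$\Lambda(s)=\log\E W^s$, where $W$ is one summand and $\E W=1$. The upper bound
comes from a fractional moment. For the lower bound, a tangent line to $\Lambda$
selects a single window. Its value at $0$ measures how likely the window is, and
its value at $1$ measures how much the window contributes to the sum. Since
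$\Lambda(0)=\Lambda(1)=0$, Taylor's formula estimates both values at once.

\paragraph{Organization.}
Section~\ref{sec:reduction} passes from matrices to a scalar sum.
Section~\ref{sec:rem} states two estimates for that sum, which are proved in
Sections~\ref{sec:hot} and~\ref{sec:all}. Section~\ref{sec:main} deduces the
theorems.

\section{Reduction to a scalar random energy model}\label{sec:reduction}

Fix a unit vector $\theta$ and define
\[
  W_i:=\|X_{i,N-1}\cdots X_{i1}\theta\|^2,\qquad
  \Wb:=\frac1m\sum_{i\le m}W_i .
\]

\begin{lemma}\label{lem:reduce}
The $W_i$ are i.i.d., and each is a product of $N-1$ independent $\chi_n^2/n$
variables. Moreover $\|X\theta\|^2=\xi\,\Wb$, where $\xi\sim\chi^2_n/n$ satisfies
\begin{equation}\label{eq:xi}
  \P(|\xi-1|>\epsilon)\le2e^{-n\epsilon^2/8}\qquad\text{for }\epsilon\in(0,1).
\end{equation}
\end{lemma}

\begin{proof}
For deterministic $v\ne0$ we have $X_{ij}v\sim\cN(0,\|v\|^2I/n)$, so
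$\|X_{ij}v\|^2/\|v\|^2\sim\chi^2_n/n$ whatever $v$ is. Conditioning on one factor
after another gives the first claim. Given all $X_{ij}$ with $j<N$, the vector
$X\theta$ is a sum of independent Gaussian vectors and has law
$\cN(0,\Wb I/n)$. Hence $\xi:=\|X\theta\|^2/\Wb\sim\chi_n^2/n$. Finally,
$\E e^{\lambda n(\xi-1)}=e^{-n\lambda}(1-2\lambda)^{-n/2}\le e^{2n\lambda^2}$ for
$|\lambda|\le\frac14$, and Markov's inequality with $\lambda=\pm\epsilon/4$ gives
\eqref{eq:xi}.
\end{proof}

\begin{lemma}\label{lem:sup}
For $\alpha>0$, with probability at least $1-n^{-\alpha}$,
\[
  0\le\log s_1(X)-\log\|X\theta\|\le\tfrac{1+2\alpha}{2}\log n .
\]
\end{lemma}

\begin{proof}
The first inequality always holds. For a fixed orthogonal matrix $O$, the
matrices $XO$ and $X$ have the same law. So the law of $(s_1(X),\|X\theta\|)$
does not depend on $\theta$, and we may take $\theta$ uniform on the sphere and
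independent of $X$. Condition on $X$ and let $v$ be a top right singular vector,
so that $\|X\theta\|\ge s_1(X)|\langle v,\theta\rangle|$. On $(-1,1)$ the variable
$\langle v,\theta\rangle$ has density
\[
  \frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}(1-x^2)^{(n-3)/2}
  \le\sqrt{\frac{n-1}{2\pi}}\le\frac{\sqrt n}{2}.
\]
Here we used $n\ge3$ and the log-convexity bound
$\Gamma(y+\frac12)^2\le\Gamma(y)\Gamma(y+1)=y\,\Gamma(y)^2$. Therefore
$\P(|\langle v,\theta\rangle|<n^{-1/2-\alpha})\le n^{-\alpha}$.
\end{proof}

\section{Free energy of the non-Gaussian REM}\label{sec:rem}

It remains to estimate $\log\Wb$, the normalized log-partition function of a REM
with energies $-\log W_i$. At small $\beta$, two moments are enough.

\begin{proposition}\label{prop:hot}
For $\epsilon>0$, we have $\P(|\Wb-1|>\epsilon)\le\epsilon^{-2}m^{\beta^2-1}$.
\end{proposition}

The second estimate holds at all temperatures and for general weights. Write
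\[
  \phi(x):=-\tfrac12\big(x-\sqrt{2L}\big)_+^2,\qquad\text{so that}\qquad
  2Z=\phi(\beta\sqrt L).
\]

\begin{proposition}\label{prop:rem}
Let $W_1,\dots,W_m$ be any i.i.d.\ positive random variables with mean $1$, and
let $\Wb$ be their average. Suppose that $\Lambda(s):=\log\E W_1^s$ is finite on
an open interval containing $[0,1]$, and that $a^2\le\Lambda''\le b^2$ on $[0,1]$
for some $0<a\le b$. Then for $0\le u\le L-2$, each of the bounds
\begin{align}
  \log\Wb&\le\phi(a)+u\max\{1,\,a/\sqrt{2L}\},\label{eq:upper}\\
  \log\Wb&\ge\phi(b)-6b-ub\sqrt{2/L}-1\label{eq:lower}
\end{align}
holds with probability at least $1-e^{-u}$.
\end{proposition}

For our weights, both $a$ and $b$ will be close to $\beta\sqrt L$.

\subsection{Earlier work on the scalar problem}\label{sec:lit}

The Gaussian REM and its solution by counting energy levels are due to
\citet{Derrida}; see \citet{OP} and \citet{DW} for rigorous treatments. Limit
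theorems for sums of independent random products appear in \citet{CM} and
\citet{Kab}. There the law of each factor is fixed, whereas here it changes with
$n$, and $\beta$ may tend to $0$ or $\infty$.

The tools behind Proposition~\ref{prop:rem} are classical. The fractional moment
method is familiar from multiplicative cascades \citep{KP}. The change of measure
is the one used for the lower bound in Cram\'er's large deviation theorem
\citep[Section~2.2]{DZ}. A closely related use of the mean and variance under a
tilted law, to find the sample size at which that law becomes visible, is in
\citet[Theorem~3.1]{CD}. Our contribution is to arrange these tools into one
finite-sample estimate that is accurate enough, uniformly in $\beta$, to give
the theorems of \citet{HH}.

\section{Proof of Proposition~\ref{prop:hot}: Moments of the weights}\label{sec:hot}

\begin{lemma}\label{lem:moments}
The weights of Section~\ref{sec:reduction} satisfy $\E W_1=1$ and
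$\E W_1^2\le m^{\beta^2}$. Their function $\Lambda$ is finite for $s>-n/2$, and
\[
  \frac{2(N-1)}{n+2}\le\Lambda''(s)\le\frac{2(N-1)}{n-1}\qquad\text{for }s\in[0,1].
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reduce} and the gamma integral,
\[
  \E W_1^s=\Big[\Big(\frac2n\Big)^s\,\frac{\Gamma(n/2+s)}{\Gamma(n/2)}\Big]^{N-1}
  \qquad\text{for }s>-n/2 .
\]
Thus $\E W_1=1$ and $\E W_1^2=(1+2/n)^{N-1}\le e^{2(N-1)/n}=m^{\beta^2}$. With
$x=n/2+s$, the series for $(\log\Gamma)''$ gives
$\Lambda''(s)=(N-1)\sum_{j\ge0}(x+j)^{-2}$. Summing
$\frac1y-\frac1{y+1}\le\frac1{y^2}\le\frac1{y-1/2}-\frac1{y+1/2}$ over $y=x+j$
places the series between $1/x$ and $1/(x-\frac12)$. Now use
$n/2\le x\le n/2+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hot}]
The average $\Wb$ has mean $1$ and variance at most $m^{\beta^2-1}$. Apply
Chebyshev's inequality.
\end{proof}

\section{Proof of Proposition~\ref{prop:rem}: All temperatures}\label{sec:all}

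Throughout this section we use $\Lambda(0)=\Lambda(1)=0$.

\subsection{Upper bound: one fractional moment}

The function $\Lambda(s)+a^2s(1-s)/2$ is convex on $[0,1]$ and vanishes at both
endpoints, so it is nonpositive. For $s\in(0,1]$, the inequality
$(\sum_iW_i)^s\le\sum_iW_i^s$ therefore gives
\[
  \log\E\,\Wb^{\,s}\le(1-s)L+\Lambda(s)\le(1-s)\big(L-a^2s/2\big).
\]
Take $s=\min\{1,\sqrt{2L}/a\}$. The right side then equals $s\phi(a)$: both
vanish if $s=1$, and otherwise $L=a^2s^2/2$ and both equal $-s(a-sa)^2/2$. By
Markov's inequality, $\P(\log\Wb>\phi(a)+u/s)\le e^{-u}$. This is
\eqref{eq:upper}.

\subsection{Lower bound: one window}

Since $u\le L-2$, the number
\[
  r:=\min\Big\{1,\ \frac{\sqrt{2(L-u)}-2}{b}\Big\}
\]
lies in $[0,1]$. Let $\ell(t):=\Lambda(r)+(t-r)\Lambda'(r)$ be the tangent line to
$\Lambda$ at $r$. Taylor's formula gives
$\Lambda(t)\le\ell(t)+b^2(t-r)^2/2$ on $[0,1]$. At $t=0$ and $t=1$ this reads
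\begin{equation}\label{eq:tangent}
  \ell(0)\ge-\tfrac12(rb)^2,\qquad\ell(1)\ge-\tfrac12(b-rb)^2 .
\end{equation}

Consider the events $A_i:=\{|\log W_i-\Lambda'(r)|\le2b\}$, and put
$p:=\P(A_1)$. Under the probability measure $d\Q=W_1^re^{-\Lambda(r)}d\P$, the
variable $\log W_1$ has mean $\Lambda'(r)$ and variance $\Lambda''(r)\le b^2$. So
$\Q(A_1)\ge\frac34$ by Chebyshev's inequality. On $A_1$ the density $d\Q/d\P$ is
at most $e^{2rb-\ell(0)}$. Hence
\begin{equation}\label{eq:p}
  p\ge\tfrac34\,e^{\ell(0)-2rb}.
\end{equation}
By \eqref{eq:tangent} and the choice of $r$,
\[
  mp\ge\tfrac34\,e^{2}\,e^{L-(rb+2)^2/2}\ge4e^{u}.
\]
The number of events $A_i$ that occur is binomial with mean $mp$. By Chebyshev's
inequality, it is at least $mp/2$ with probability at least
$1-4/(mp)\ge1-e^{-u}$. In that case, keeping only these summands and using
\eqref{eq:p}, $r\le1$ and $\ell(0)+\Lambda'(r)=\ell(1)$, we get
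\[
  \Wb\ge\tfrac p2\,e^{\Lambda'(r)-2b}\ge\tfrac38\,e^{\ell(1)-4b}.
\]
Since $\frac38>e^{-1}$, the second bound in \eqref{eq:tangent} yields
\[
  \log\Wb\ge-\tfrac12x^2-4b-1,\qquad
  x:=b-rb=\big(b+2-\sqrt{2(L-u)}\big)_+ .
\]
Finally, let $y:=(b-\sqrt{2L})_+$, so that $\phi(b)=-y^2/2$. We have
$0\le y\le x\le b$, and $\sqrt{1-u/L}\ge1-u/L$ gives $x-y\le2+u\sqrt{2/L}$. Thus
$\frac12(x^2-y^2)\le2b+ub\sqrt{2/L}$, which proves \eqref{eq:lower}.\qed

\section{Proofs of the main theorems}\label{sec:main}

\subsection{Proof of Theorem~\ref{thm:fixed}}

(i) Here $Z=0$. By \eqref{eq:xi} and Proposition~\ref{prop:hot}, both $\xi$ and
$\Wb$ lie in $[1-\epsilon,1+\epsilon]$ with the stated probability. Then so does
$\|X\theta\|=(\xi\Wb)^{1/2}$, and
$|\log\|X\theta\||\le-\log(1-\epsilon)\le\epsilon/(1-\epsilon)$.

\medskip\noindent
(ii) By Lemma~\ref{lem:moments}, Proposition~\ref{prop:rem} applies with
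$a^2=\frac{2(N-1)}{n+2}$ and $b^2=\frac{2(N-1)}{n-1}$. These satisfy
$a\le\beta\sqrt L\le b\le\beta\sqrt{2L}$. Since $-x\le\phi'(x)\le0$ for $x\ge0$,
the value $2Z=\phi(\beta\sqrt L)$ lies between $\phi(b)$ and $\phi(a)$, and
\[
  \phi(a)-\phi(b)\le\frac{b^2-a^2}{2}=\frac{3(N-1)}{(n+2)(n-1)}\le\frac{3N}{n^2}.
\]
So \eqref{eq:upper} and \eqref{eq:lower} give, with probability at least
$1-2e^{-u}$,
\[
  |\log\Wb-2Z|\le9\beta\sqrt L+2(1+\beta)u+\frac{3N}{n^2}+1 .
\]
By \eqref{eq:xi} with $\epsilon=\frac12$, we have $|\log\xi|\le1$ with
probability at least $1-2e^{-n/32}$. The claim follows from
$\log\|X\theta\|=\frac12(\log\Wb+\log\xi)$.

\medskip\noindent
(iii) Put $u=L^{3/4}$. The hypotheses give $u\le L/2-1$ and $\beta u\ge1$. If
$\beta^2\le\frac12$, apply (i) with $\epsilon=\frac12$. The error is at most
$1\le\beta u$, and $4e^{-L/2}\le2e^{-u}$. If $\beta^2>\frac12$, apply (ii). Then
$1+\beta\le3\beta$, and
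\[
  \frac N{n^2}=\sqrt{\frac Nn}\,\sqrt{\frac N{n^3}}\le\beta\sqrt L\cdot L^{1/4}=\beta u .
\]
The error is therefore at most $(5+3+2+1)\beta u=11\beta L^{3/4}$.\qed

\subsection{Proof of Theorem~\ref{thm:top}}

Intersect the event in the relevant part of Theorem~\ref{thm:fixed} with the
event in Lemma~\ref{lem:sup}, and apply the triangle inequality.\qed

\end{document}
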